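\documentclass[11pt,a4paper]{article}

\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\vl}{\underline{v}}

\title{A Short Proof of the Integrality Property for\\ Delay Constrained Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Delay Constrained Routing (DCR) problem asks for a path in a network, and for rates to reserve on it, that meet a deadline at minimum cost. The spatial Benders algorithm of Frangioni, Galli, Mencarelli and Sorbera for DCR rests on an \emph{integrality property}: once the minimum rate is fixed, two Lagrangian duals and two convex relaxations have the same value, and shortest paths and their node prices yield optimal solutions. The original proof builds a Karush--Kuhn--Tucker point case by case. We derive the property from one identity, which writes the Lagrangian as a constant plus a sum of nonnegative reduced costs. No duality theorem, convex hull theorem or subdifferential calculus is needed. The identity also gives the remaining multipliers, correcting one of the original formul{\ae}, and the two-piece Benders' cuts. \\*[2mm]
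{\bf Keywords:} Delay-constrained routing, Lagrangian relaxation, Integrality property, Perspective reformulation, Benders decomposition.
\end{abstract}

\section{Introduction}\label{sec:intro}

Real-time traffic in a computer network needs a guarantee on the time that its packets take to arrive. This time depends on the route and, nonlinearly, on the bandwidth reserved along it. Choosing both at minimum cost is the \emph{Delay Constrained Routing} (DCR) problem, which Frangioni, Galli and Scutell\`a \cite{FGS2015} modelled as a mixed-integer conic program by means of the \emph{Perspective Reformulation} \cite{FG2006}.

\smallskip
\noindent
Frangioni, Galli, Mencarelli and Sorbera \cite{FGMS2026} recently gave an algorithm for DCR that needs no general-purpose solver. It branches on the minimum reserved rate $z$, bounds each subproblem by Lagrangian relaxation, and turns the multipliers into cuts in the spirit of \cite{G1972}. Their central theoretical result is the \emph{integrality property} of \cite[\S5.1]{FGMS2026}. It says that, for fixed $z$, the same bound is obtained by dualizing the delay constraint, by dualizing the flow constraints as well, by convexifying, and by dropping integrality. Moreover, a convex combination of two paths is primal optimal, and shortest path prices are dual optimal. The proof first shows, through a partition of the arcs into four classes, that the delay is linear between the two paths. It then solves the Karush--Kuhn--Tucker (KKT) system, with six families of multipliers, distinguishing the arcs that are fully used, partly used and unused. A second case analysis \cite[\S6]{FGMS2026} produces the cuts.

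\smallskip
\noindent
We give a direct proof of all of this. The point is to compare the relaxations for an \emph{arbitrary} delay multiplier, before any optimal solution is known. If each arc is described by its rate per unit of flow, Bellman's conditions make every arc term of the Lagrangian nonnegative, whether or not the flow is integer or conserved. The integrality property follows in a few lines (Theorem~\ref{thm:main}), and the KKT multipliers and the cuts are read off afterwards. The proof also covers a zero delay multiplier, unreachable nodes and infeasible subproblems, and it assumes no constraint qualification.

\smallskip
\noindent
The ingredients are classical, and our contribution is the short route through them. The formulation, the reduction to shortest paths and the optimal solutions themselves are those of \cite{FGMS2026}; see also \cite{FGS2024}. The integrality property of linear problems is due to Geoffrion \cite{G1974}, and bracketing the deadline between two paths goes back to Handler and Zang \cite{HZ1980}. Minimizing a perspective term arc by arc is a familiar device \cite{FG2006,FGGP2011}, and node potentials for perspective relaxations of path problems appear in \cite{MUPT2024}. The equality of the bounds can also be approached by combining the geometric duality theory of \cite{LR2001}, convex hull theorems for perspective formulations (\cite{BFGT2024}, \cite[Theorem~3]{WGK2022}) and the integrality of the flow polytope; the multipliers would then still have to be identified. We use none of these results. Beyond elementary calculus, we only need that shortest path distances satisfy Bellman's conditions.

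\smallskip
\noindent
Sections \ref{sec:prob} and \ref{sec:benders} recall the problem and its relaxations. Section \ref{sec:dual} proves the integrality property, Section \ref{sec:approx} derives the cuts, and Section \ref{sec:end} concludes.

\section{Problem definition and formulation}\label{sec:prob}

We are given a digraph $G=(N,A)$ with a source $s$ and a destination $t\ne s$. Arc $(i,j)$ has a capacity $c_{ij}$, a unit cost $f_{ij}\ge0$ and a fixed delay $\bar l_{ij}\ge0$. The flow has burst $\sigma\ge0$, arrival rate $\rho>0$, packet size $L>0$ and deadline $\delta>0$. Arcs with $c_{ij}<\rho$ can never be used and are deleted. We write $c_{max}$ for the largest capacity, and $[a]_+=\max\{a,0\}$.

\smallskip
\noindent
The variables are the arc indicators $x$, the reserved rates $r$, and a lower bound $z\in[\rho,c_{max}]$ on the rates of the arcs used. For $y=(x,r)$, the \emph{cost} and the \emph{excess delay} are
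\[
 C(y)=\sum_{(i,j)\in A}f_{ij}r_{ij},\qquad
 D(y)=\frac{\sigma}{z}-\delta+\sum_{(i,j)\in A}\Big(\frac{Lx_{ij}^2}{r_{ij}}+\bar l_{ij}x_{ij}\Big),
\]
where $0^2/0=0$ and the dependence of $D$ on $z$ is left implicit. The formulation of \cite[\S3.2]{FGMS2026} minimizes $C(y)$ subject to $D(y)\le0$ and
\begin{align}
 &\textstyle\sum_{(j,i)\in A}x_{ji}-\sum_{(i,j)\in A}x_{ij}=b_i && i\in N \label{eq:flow}\\
 &z\,x_{ij}\le r_{ij}\le c_{ij}x_{ij},\quad 0\le x_{ij}\le1 && (i,j)\in A \label{eq:box}\\
 &x_{ij}\in\{0,1\} && (i,j)\in A \label{eq:int}
\end{align}
with $b_s=-1$, $b_t=1$ and $b_i=0$ elsewhere. For fixed $z$, let $B(z)$ be the polytope defined by \eqref{eq:box} alone, and let $X(z)\subseteq B(z)$ be the compact set defined by \eqref{eq:flow}--\eqref{eq:int}. On $B(z)$, completing the square gives
\begin{equation}\label{eq:persp}
 \frac{x_{ij}^2}{r_{ij}}\ge\frac{2x_{ij}}{u}-\frac{r_{ij}}{u^2}
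 \quad\text{for all }u>0,\text{ with equality if }r_{ij}=u\,x_{ij}.
\end{equation}
These are the perspective cuts of \cite{FG2006}. They show that $D$ is a maximum of affine functions on $B(z)$, hence convex.

\section{Benders' decomposition}\label{sec:benders}

Projecting onto $z$ turns DCR into the minimization of the \emph{value function} $v(z)=\min\{\,C(y):D(y)\le0,\ y\in X(z)\,\}$, where $\min\emptyset=+\infty$. This subproblem has a \emph{convexified relaxation} $\tilde P(z)$ and a \emph{continuous relaxation} $\bar P(z)$, with values
\begin{align*}
 \tilde v(z)&=\min\{\,C(y):D(y)\le0,\ y\in\operatorname{conv}X(z)\,\},\\
 \bar v(z)&=\min\{\,C(y):D(y)\le0,\ y\in B(z),\ \eqref{eq:flow}\,\}.
\end{align*}
The feasible regions are nested, so $\bar v(z)\le\tilde v(z)\le v(z)$. For $\lambda\ge0$ and $\pi\in\RR^N$, consider the Lagrangian
\[
 \LL(y)=C(y)+\lambda D(y)+\sum_{(i,j)\in A}(\pi_j-\pi_i)x_{ij}+\pi_s-\pi_t ,
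\]
which equals $C(y)+\lambda D(y)$ whenever \eqref{eq:flow} holds. The two Lagrangian duals of \cite{FGMS2026} are
\begin{align*}
 \psi_1(\lambda;z)&=\min\{\,C(y)+\lambda D(y):y\in X(z)\,\}, &
 \vl_1(z)&=\sup_{\lambda\ge0}\psi_1(\lambda;z),\\
 \psi(\pi,\lambda;z)&=\min\{\,\LL(y):y\in B(z),\ \eqref{eq:int}\,\}, &
 \vl(z)&=\sup_{\pi,\,\lambda\ge0}\psi(\pi,\lambda;z).
\end{align*}
Again by inclusion, $\psi(\pi,\lambda;z)\le\psi_1(\lambda;z)$.

\smallskip
\noindent
We can now state the identity on which everything rests. Define
\begin{gather*}
 h_{ij}(u)=f_{ij}u+\lambda\,(L/u+\bar l_{ij}),\qquad g_{ij}(u)=h_{ij}(u)+\pi_j-\pi_i,\\
 K(z)=\pi_s-\pi_t+\lambda\,(\sigma/z-\delta).
\end{gather*}
The convex function $g_{ij}$ is the \emph{reduced cost} of using the arc at rate $u>0$. For $y\in B(z)$, either $x_{ij}=r_{ij}=0$, or $x_{ij}>0$ and $r_{ij}/x_{ij}\in[z,c_{ij}]$. Factoring out $x_{ij}$ on each arc gives
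\begin{equation}\label{eq:key}
 \LL(y)=K(z)+\sum_{(i,j):\,x_{ij}>0}x_{ij}\;g_{ij}(r_{ij}/x_{ij})\qquad\text{for all }y\in B(z).
\end{equation}

\section{Solving the Lagrangian dual}\label{sec:dual}

Fix $z$. Points of $B(z)$ only use arcs of $A_z=\{(i,j)\in A:c_{ij}\ge z\}$. In the next two lemmas we assume that $A_z$ contains an $s$-$t$ path. For $(i,j)\in A_z$, the function $h_{ij}$ is minimized over $[z,c_{ij}]$ at
\[
 \bar r_{ij}=\max\Big\{z,\ \min\Big\{c_{ij},\sqrt{\lambda L/f_{ij}}\Big\}\Big\},
\]
where the root is $+\infty$ if $f_{ij}=0$. We call $d\in\RR^N$ a vector of \emph{node prices} for $\lambda$ if it satisfies Bellman's conditions: $d_j-d_i\le h_{ij}(\bar r_{ij})$ on $A_z$, with equality along some $s$-$t$ path in $A_z$. Since the lengths $h_{ij}(\bar r_{ij})$ are nonnegative, the distances from $s$ are node prices, once unreachable nodes are assigned the largest finite distance.

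\begin{lemma}\label{lem:prices}
Let $\lambda\ge0$, let $d$ be node prices for $\lambda$, and let $\pi=-d$. Then $g_{ij}\ge0$ on $[z,c_{ij}]$ for each $(i,j)\in A_z$, and
\[
 \min_{y\in B(z)}\LL(y)=\psi(\pi,\lambda;z)=\psi_1(\lambda;z)=K(z).
\]
\end{lemma}
\begin{proof}
For $u\in[z,c_{ij}]$ we have $g_{ij}(u)\ge h_{ij}(\bar r_{ij})+d_i-d_j\ge0$. Hence $\LL\ge K(z)$ on $B(z)$ by \eqref{eq:key}. Equality holds for the path in Bellman's conditions with rates $\bar r$, and this point is feasible in all three minimizations.
\end{proof}

\subsection{Optimal primal and dual solutions}

The line search in \cite{FGMS2026} ends with a maximizer $\lambda^*$ of $\psi_1(\cdot\,;z)$ and two solutions on opposite sides of the deadline. Accordingly, we call $\tilde y=\nu y^1+(1-\nu)y^2$, with $\nu\in[0,1]$, a \emph{balanced combination} for $\lambda^*$ if $y^1$ and $y^2$ minimize $C+\lambda^*D$ over $X(z)$ and
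\[
 \Delta:=\nu D(y^1)+(1-\nu)D(y^2)\quad\text{satisfies}\quad\Delta\le0,\quad\lambda^*\Delta=0 .
\]
The next lemma serves only to show that these objects exist.

\begin{lemma}\label{lem:exist}
If $\vl_1(z)<+\infty$, then $\psi_1(\cdot\,;z)$ has a maximizer, and every maximizer $\lambda^*$ has a balanced combination.
\end{lemma}
\begin{proof}
For large $\lambda$ we have $\bar r=c$ on $A_z$, so that $\psi_1$ is the minimum of finitely many affine functions, one for each path. Being continuous, eventually affine and bounded above, $\psi_1$ has a maximizer.

Let $y_\lambda$ attain $\psi_1(\lambda;z)$. Then
\[
 C(y_\lambda)+\lambda D(y_\lambda)\le\psi_1(\lambda^*;z)\le C(y_\lambda)+\lambda^*D(y_\lambda),
\]
so $(\lambda-\lambda^*)D(y_\lambda)\le0$. As $C$ and $D$ are continuous on the compact set $X(z)$, a limit point of $y_\lambda$ for $\lambda\downarrow\lambda^*$ is a minimizer $y^1$ of $C+\lambda^*D$ with $D(y^1)\le0$. If $\lambda^*=0$, take $y^2=y^1$. Otherwise $\lambda\uparrow\lambda^*$ gives a minimizer $y^2$ with $D(y^2)\ge0$, and some $\nu\in[0,1]$ gives $\Delta=0$.
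\end{proof}

\begin{theorem}[Integrality property]\label{thm:main}
For every $z\in[\rho,c_{max}]$,
\[
 \vl(z)=\vl_1(z)=\bar v(z)=\tilde v(z).
\]
If this value is finite, let $\lambda^*$ be any maximizer of $\psi_1(\cdot\,;z)$, with any node prices $d^*$ and any balanced combination $\tilde y$. Then $(-d^*,\lambda^*)$ maximizes $\psi(\cdot\,,\cdot\,;z)$, and $\tilde y$ is optimal for both $\tilde P(z)$ and $\bar P(z)$.
\end{theorem}
\begin{proof}
Suppose that $A_z$ contains an $s$-$t$ path. We have $\psi\le\psi_1$, with equality at $\pi=-d$ by Lemma \ref{lem:prices}. This proves $\vl(z)=\vl_1(z)$ and the claim on $(-d^*,\lambda^*)$. By the same lemma, every $\lambda\ge0$ and every $y$ feasible for $\bar P(z)$ satisfy
\begin{equation}\label{eq:chain}
 C(y)\ge C(y)+\lambda D(y)=\LL(y)\ge\psi_1(\lambda;z).
\end{equation}
Thus $\vl_1(z)\le\bar v(z)\le\tilde v(z)$, which suffices if $\vl_1(z)=+\infty$. Otherwise $\lambda^*$ and $\tilde y$ exist by Lemma \ref{lem:exist}. Convexity gives $D(\tilde y)\le\Delta\le0$, so $\tilde y$ is feasible for $\tilde P(z)$ and $\bar P(z)$. Since $C$ is linear,
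\[
 \tilde v(z)\le C(\tilde y)=\psi_1(\lambda^*;z)-\lambda^*\Delta=\vl_1(z),
\]
and all these values coincide.

If $A_z$ contains no $s$-$t$ path, take $\lambda=0$, $\pi_i=M>0$ on the nodes reachable from $s$ in $A_z$, and $\pi_i=0$ elsewhere. Then $g_{ij}\ge0$ on every arc of $A_z$, so $\LL\ge M$ on $B(z)$ by \eqref{eq:key}. As $M$ is arbitrary, all four values are $+\infty$.
\end{proof}

\noindent
This completes the proof of the main result. Note that dropping \eqref{eq:int} does not change the Lagrangian functions either, at any multipliers. For $\psi_1$ this is contained in Lemma \ref{lem:prices}. For $\psi$ it holds because, at a fixed ratio $r_{ij}/x_{ij}$, each term of \eqref{eq:key} is linear in $x_{ij}$.

\subsection{The remaining multipliers}

The KKT system played no role above, but a solution is now easy to write down. Let $\lambda=\lambda^*$, $\pi=-d^*$ and $\tilde y=(\tilde x,\tilde r)$ be as in Theorem \ref{thm:main}. We consider one arc $(i,j)$ and drop its subscript. Put $u=\tilde r/\tilde x$ if $\tilde x>0$, and $u=\bar r$ otherwise; the formula for $\bar r$ gives $u=z$ when $c<z$. By \eqref{eq:persp}, $(2/u,-1/u^2)$ is a subgradient of $x^2/r$ at $(\tilde x,\tilde r)$, even if this point is the origin. Attach multipliers $\mu^-,\mu^+,\eta^-,\eta^+$ to $zx\le r$, $r\le cx$, $x\ge0$, $x\le1$, respectively. Stationarity reads
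\begin{align}
 2\lambda L/u+\lambda\bar l+\pi_j-\pi_i-c\mu^++z\mu^--\eta^-+\eta^+&=0,\label{eq:st1}\\
 f-\lambda L/u^2+\mu^+-\mu^-&=0.\label{eq:st2}
\end{align}

\begin{corollary}\label{cor:kkt}
Let $\kappa=0$ if $c\ge z$, and $\kappa=[-g(z)]_+/(z-c)$ if $c<z$. The KKT conditions of $\bar P(z)$ hold at $\tilde y$ with $(\pi,\lambda)$, $\eta^+=0$ and
\[
 \mu^-=[g'(u)]_++\kappa,\qquad\mu^+=[-g'(u)]_++\kappa,\qquad\eta^-=g(u)+[z-c]_+\,\mu^+ .
\]
\end{corollary}
\begin{proof}
Equality holds in \eqref{eq:chain} at $\tilde y$. Hence $\lambda D(\tilde y)=0$ and, by \eqref{eq:key}, $\tilde x\,g(u)=0$ on every arc. Equation \eqref{eq:st2} says $\mu^--\mu^+=g'(u)$, which is true. Adding $u$ times \eqref{eq:st2} to \eqref{eq:st1} turns the latter into
\begin{equation}\label{eq:st3}
 \eta^-=g(u)+\mu^+(u-c)+\mu^-(z-u).
\end{equation}
If $c\ge z$, then $g\ge0$ on $[z,c]$ and $u$ minimizes $g$ there, because $g(u)=0$ or $u=\bar r$. So $\mu^+(u-c)=\mu^-(z-u)=0$ and $\eta^-=g(u)\ge0$, which gives \eqref{eq:st3} and complementary slackness. If $c<z$, then $u=z$ gives \eqref{eq:st3}, the choice of $\kappa$ gives $\eta^-\ge0$, and $\tilde x=\tilde r=0$ gives complementary slackness.
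\end{proof}

\noindent
On the arcs used by $\tilde y$ these are the multipliers of \cite[(27)]{FGMS2026}. On unused arcs they differ from \cite[(29)]{FGMS2026}, which sets $\mu^+=-q/(z-c)$ when $q=\lambda^*\bar l+zf+d^*_i-d^*_j$ is negative. That value has the wrong sign if $c>z$, and this case does occur. Take two arcs $(s,t)$ and $(s,k)$ with $f=\bar l=1$ and $c=3$, and let $L=\sigma=\rho=z=1$ and $\delta=5/2$. Then $\lambda^*=4$ and the distances are $d^*_t=d^*_k=8$, so on $(s,k)$ that formula gives $q=-3$ and $\mu^+=-3/2$. Corollary \ref{cor:kkt} repairs this step by taking the subgradient at the origin along the ray $r=\bar r x$.

\section{Approximating the value function}\label{sec:approx}

We now fix $\bar z$ with $\vl(\bar z)<+\infty$, keep the multipliers $\lambda=\lambda^*$ and $\pi=-d^*$ computed at $\bar z$, and let $z$ vary. The functions $g_{ij}$ do not depend on $z$, and minimizing \eqref{eq:key} arc by arc gives
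\begin{equation}\label{eq:phi}
\begin{split}
 \psi(\pi,\lambda;z)&=\textstyle K(z)+\sum_{(i,j)\in A}\phi_{ij}(z),\\
 \phi_{ij}(z)&=\min\big(\{0\}\cup\{\,g_{ij}(u):z\le u\le c_{ij}\,\}\big).
\end{split}
\end{equation}

\subsection{Approximations of $\phi(z)$}

The function $\phi$ may be nonconvex and discontinuous. There is no need to classify its shapes, since it is enough to stay below the convex function $g$. We drop the arc subscript again and put $e=\min\{c,\bar z\}$.

\begin{lemma}\label{lem:phi}
We have $\phi(z)=0$ for $z\ge\bar z$. If $\ell$ is nondecreasing, $\ell(\bar z)\le0$ and $\ell\le g$ on $[\rho,e]$, then $\ell\le\phi$ on $[\rho,\bar z]$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:prices}, $g(u)\ge0$ whenever $\bar z\le u\le c$, which is the first claim. Let $\rho\le z\le\bar z$, so that $\ell(z)\le0$, and let $z\le u\le c$. If $u\le\bar z$, then $\ell(z)\le\ell(u)\le g(u)$. Otherwise $\ell(z)\le0\le g(u)$.
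\end{proof}

\noindent
One admissible line is $\ell(z)=m\,(z-\bar z)$, where
\begin{equation}\label{eq:slope}
 m=\begin{cases}
  [g'(\bar z)]_+&\text{if }c\ge\bar z,\\
  \max\{\,0,\ g'(c),\ -g(c)/(\bar z-c)\,\}&\text{if }c<\bar z.
 \end{cases}
\end{equation}
Indeed, $m\ge g'(e)$ and $g(e)\ge m\,(e-\bar z)$, so for $\rho\le u\le e$ convexity gives $g(u)\ge g(e)+g'(e)(u-e)\ge m\,(u-\bar z)$.

\smallskip
\noindent
The lines chosen in \cite[\S6.2]{FGMS2026} are admissible too. For $\phi\not\equiv0$, each is a chord of $\phi$ ending at $(\bar z,0)$, possibly lowered. It is therefore nondecreasing with $\ell(\bar z)\le0$, and only $\ell\le g$ on $[\rho,e]$ has to be checked.
\begin{itemize}
 \item Let $\lambda=0$, so that $g-\ell$ is affine. If $g(\bar z)\ge0$, the chord starts at $\rho$, and $g-\ell\ge0$ at both $\rho$ and $\bar z$. Otherwise it starts at $c<\bar z$, and $g-\ell$ is zero at $c$ and negative at $\bar z$, hence nonnegative to the left of $c$.
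 \item Let $\lambda>0$. If $g$ is decreasing up to $c$ and the chord starts at $c$, then $\ell(u)\le\ell(c)\le g(c)\le g(u)$ for $u\le c$. In the remaining case the chord is lowered to a tangent of $g$. Whenever this tangent exists, it lies below $g$ by convexity.
\end{itemize}

\subsection{The two-piece cut}

\begin{proposition}\label{prop:cut}
For each arc let $\ell_{ij}$ be an affine function as in Lemma \ref{lem:phi}, and set
\[
 \ell_+(z)=\vl(\bar z)-\frac{\lambda\sigma}{\bar z^2}\,(z-\bar z),\qquad
 \ell_-(z)=\ell_+(z)+\sum_{(i,j)\in A}\ell_{ij}(z).
\]
Then $v(z)\ge\vl(z)\ge\psi(\pi,\lambda;z)$, and $\psi(\pi,\lambda;z)$ is at least $\ell_-(z)$ on $[\rho,\bar z]$ and at least $\ell_+(z)$ on $[\bar z,c_{max}]$. With the choice \eqref{eq:slope}, both pieces equal $\vl(\bar z)$ at $\bar z$.
\end{proposition}
\begin{proof}
Theorem \ref{thm:main} gives $\vl=\tilde v\le v$ and, with Lemma \ref{lem:prices}, $K(\bar z)=\vl(\bar z)$. So $\ell_+$ is the tangent at $\bar z$ of the convex function $K$, and $K\ge\ell_+$. Now apply Lemma \ref{lem:phi} to each term of \eqref{eq:phi}.
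\end{proof}

\noindent
The bounds of the spatial algorithm \cite[\S7]{FGMS2026} follow. That algorithm covers $[\rho,c_{max}]$ by intervals $V$, and computes $LB_V$ by minimizing over $V$ the maximum of the cuts valid there. It discards $V$ when $LB_V\ge UB-\varepsilon$, where $UB$ is the cost of the incumbent. By Proposition \ref{prop:cut}, $LB_V\le v(z)$ for all $z\in V$. Hence, if every interval has been discarded, the incumbent is within $\varepsilon$ of the optimum.

\section{Conclusions}\label{sec:end}

The integrality property of DCR, its optimal multipliers and its Benders' cuts all come from the identity \eqref{eq:key} and the sign of the reduced costs. Lemma \ref{lem:prices} only uses that each $h_{ij}$ is nonnegative and attains its minimum, so it applies to other latency functions written in perspective form. As in \cite{FGMS2026}, the common value of the relaxations can be smaller than $v(z)$, and we do not claim that branching on $z$ alone closes this gap.

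\end{document}
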